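# Tight Bounds on the Price of Monotone Discounts in Reputation Systems with Separable Demand

Claude

*Autonomous unpublished manuscript*

Xie, Li, and Lui showed that, under a hazard condition on the optimal value function, more reputable sellers should offer smaller discounts. We determine how much profit this rule can lose when the condition is dropped. We use the market model of their eBay calibration: sales are Poisson, demand is a star-dependent rate times a price response, and three-level ratings do not depend on the score or the discount. We assume that the mean rating is positive, that the deepest discount reaches the cost, and that the price response satisfies a mild slope condition.

For every such response and every number $n$ of star levels, we find the exact worst-case ratio between the optimal profit and that of the best monotone policy, in the limit of a patient seller. The ratio is bounded in $n$ if discounts stop at cost. If sales below cost are allowed, it is $\Theta(\Lambda^n)$ for an explicit $\Lambda>1$. Without negative ratings, it is at most $1+\Lambda+\dots+\Lambda^{n-1}$ at every discounting rate, and this is the best bound in terms of $\Lambda$ and $n$. The same results hold for policies that see only the star label.

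We also bound the loss by the range $R$ of the demand. If sales at and below cost are allowed and the reciprocal of the response is convex, the worst-case ratio is $\Theta(R^{1-\theta})$, where $\theta$ is the demand at cost divided by the demand at the deepest discount. One price change attains this order, and no fixed number of changes improves it.

**Key Words and Phrases:** Reputation systems, price discounts, monotone policies, approximation ratio

## 1 INTRODUCTION

Platforms such as eBay summarize a seller's reputation score by a star label, and demand rises sharply from one label to the next. A discount brings sales and ratings sooner, so it trades present margin for future demand. Xie, Li, and Lui [10] modeled this tradeoff as a semi-Markov decision process (SMDP). Their Theorem 3 gives conditions under which the optimal discount is non-increasing in the score. One condition concerns the hazard function of the optimal $Q$-function, which is not available until the problem has been solved.

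A monotone policy might still be nearly optimal when that condition fails. The following limiting calculation shows the obstacle. Take the product from the introduction of [10]: the price is 1, the cost is 0.8, and a 40% discount doubles demand. Choose units in which the discounting rate and the base demand are 1. Full price then earns at rate 0.2, and the discount loses at rate 0.4. Suppose that the next star is very far away, and so valuable that its present value is 0.6 to a seller who discounts all the way.

**Case 1 (The Discount Never Deepens).** *Never discounting earns $0.2$. Discounting all the way earns $-0.4+0.6=0.2$. Abandoning the discount midway earns no more.*

**Case 2 (The Discount Starts Late).** *The seller charges full price until time $2\ln 2$ and then discounts. The star arrives $\ln 2$ later, and the profit is $0.2\cdot\frac34-0.4\cdot\frac14+0.6\cdot\frac12=0.35$.*

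The ratio is $7/4$. Now put another long level underneath, so that its end has present value 0.6 for the first seller and 1.05 for the second. Both pay 0.4 to cross it. They keep 0.2 and 0.65, so the relative gap has tripled.

This suggests three questions. (1) How large can the gap be with $n$ levels? (2) How large can it be when the range of the demand is limited? (3) Do a few extra price changes remove it? For the markets defined in Section 3, our contributions are as follows.

- We give a recursion for the exact worst-case ratio with $n$ levels, in the limit of a patient seller (Theorem 2). For the product above it equals $7/4$ for $n=2$ and $1+\frac{147}{64}3^{n-3}$ for $n\ge3$.
- Without negative ratings, we give a sharp bound that holds at every discounting rate (Theorem 3).
- When sales below cost are allowed, the loss stays exponential in $n$ even if the policy is unrestricted on any fixed number of levels (Theorem 4).
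- When also the at-cost price is available and the reciprocal of the response is convex, we find the exact exponent of the loss in the demand range (Theorem 5).

Every upper bound is achieved by an introductory offer with one price change. Every lower bound applies to a seller who knows the market completely.

Section 2 discusses related work and Section 3 gives the model. Sections 4 and 5 state the results, and Section 6 works out examples. Section 7 contains the proofs, and Section 8 concludes.

## 2 RELATED WORK

The closest work is that of Xie, Li, and Lui [9, 10], from which we take the model. They prove that the optimal profit is monotone in the score. They also give conditions for the optimal discount to be unique and monotone, and they learn it by Q-learning with forward projection. Xie, Ma, and Lui [11] select a discount to balance short-term profit against the time needed to become reputable. Our examples do not contradict Theorem 3 of [10]. They show that its hazard condition cannot be removed, even if the conclusion is weakened to a constant-factor approximation.

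Two qualitative ideas that we use are known. Low initial prices as an investment appear in Shapiro's model of reputation [8] and in Kalish's analysis of demand that depends on cumulative sales [5]. Lambin and Palikot [6] give a recent platform model with this feature. Second, Zhong [12] shows, with a model and Taobao data, that sellers cut prices just before a rating threshold and raise them afterward. Our Theorem 1 is a version of his observation, and we include it as background.

Simple pricing rules have good guarantees in several other models. Examples are influence-and-exploit strategies in social networks [2], markdown policies under long-term reference effects [1], uniform thresholds in rewards programs [3], and short price lists [4]. Our introductory offers resemble influence-and-exploit strategies. We know of no earlier worst-case bound for monotone or label-based discounts in the reputation model.

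## 3 SYSTEM MODEL

### 3.1 Market Model

The list price is 1 and the unit profit at that price is $u\in(0,1)$. A sale at discount $a\in\mathcal A$ earns $u-a$. The score $s$ lies in $\{0,1,2,\dots\}$ and starts at 0.

A *ladder* with $n$ levels consists of integer thresholds $0=N_1<\dots<N_n$ and rates $0<\lambda_1\le\dots\le\lambda_n$. Level $i$ is the set $N_i\le s<N_{i+1}$, where $N_{n+1}=\infty$, and on it $\lambda(s)=\lambda_i$. The *range* of the ladder is $R=\lambda_n/\lambda_1$. At score $s$ and discount $a$, the time to the next sale is exponential with rate $\lambda(s)g(a)$.

**Assumption 1 (Price Response).** *The set $\mathcal A\subseteq[0,1]$ is compact and contains 0, and its maximum satisfies $\bar a\ge u$. The function $g$ is continuous and strictly increasing, with $g(0)=1$ and $g(\bar a)=K$. For some $c_0>0$, we have $K-g(a)\ge c_0(\bar a-a)$ on $\mathcal A$.*

The last condition is automatic when $\mathcal A$ is finite. It also holds for the responses $(1+a)^\beta$ and $1+\sqrt a$ used in [10].

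**Assumption 2 (Ratings).** *Each sale independently receives rating $-1$, $0$, or $1$ with fixed probabilities $p_-,p_0,p_+$, where $\mu=p_+-p_->0$. The rating is added to the score, with a floor at 0.*

Both assumptions are in force throughout. These markets satisfy Assumptions 1–3 of [10]. If $\mathcal A=[0,1]$ and $g$ is strictly concave, they also satisfy the uniqueness conditions of [10, Corollary 2].

Let $\pi(a)=g(a)(u-a)$ be the profit rate per unit of base demand, and let $a^*$ maximize it. Define
$$m=\pi(a^*)>0,\qquad \ell=-\pi(\bar a)\ge0,\qquad \Lambda=1+\ell/m .$$
Thus $m$ is the best immediate profit rate, and $\ell$ is the loss rate at the deepest discount. Note that $a^*<u$.

### 3.2 The Seller's Decision Model

A *policy* is a map $d$ from scores to discounts. With discounting rate $\alpha>0$ and score process $X_t$, its long-term profit is
$$v^d(s)=\mathbb E_s\int_0^\infty e^{-\alpha t}\lambda(X_t)\,\pi(d(X_t))\,dt. \tag{1}$$
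Some policy attains the optimal profit $v^*$ [7, 10]. We compare $v^*$ with two kinds of restricted policy.

- The class $\mathcal O$ of *introductory offers*. Such a policy uses one discount $b\ge u$ below some threshold $N_j$, and uses $a^*$ from $N_j$ on.
- The class $\mathcal D_k$ of policies that are non-increasing within each level, with at most $k$ exceptional levels. These policies may change arbitrarily from one level to the next.

The non-increasing policies lie between $\mathcal O$ and $\mathcal D_0$. So do the policies that depend only on the star label. For $k\ge1$, the policies that change price at no more than $k$ scores lie between $\mathcal O$ and $\mathcal D_k$.

**Problem 1 (Price of a Policy Class).** *For a class $\mathcal D$, find the worst case of*
$$\Gamma(\mathcal D)=\frac{v^*(0)}{\sup_{d\in\mathcal D}v^d(0)}$$
*over ladders and discounting rates, with $u,\mathcal A,g$ and the rating distribution fixed.*

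We write $\Gamma_n(\mathcal D,\varepsilon)$ for the supremum over all $n$-level ladders and all $\alpha\le\varepsilon\lambda_1$. A small $\varepsilon$ describes a patient seller, whose horizon covers many sales. The simulations in [10] have $\alpha/\lambda_1=0.02$. Unspecified constants may depend on the fixed data.

## 4 THE LOSS IN TERMS OF THE NUMBER OF STARS

We first derive the optimality conditions. We then describe the effect of one level, and iterate it to obtain the worst-case ratio.

### 4.1 Optimality Conditions

Let $Df(s)$ be the expected change in $f$ caused by one rating at score $s$. Define
$$G(z)=\max_{a\in\mathcal A}g(a)(u-a+z).$$
The Bellman equations rearrange to
$$\alpha v^d(s)=\lambda(s)g(d(s))\big(u-d(s)+Dv^d(s)\big),\qquad \alpha v^*(s)=\lambda(s)G(Dv^*(s)). \tag{2}$$
The optimal discounts at $s$ are the maximizers in $G(Dv^*(s))$.

**Theorem 1.** *If $p_-=0$, the largest optimal discount is non-decreasing in $s$ within every level.*

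**Remark:** Without negative ratings, a unique optimal policy can therefore be non-increasing only if it is constant on each level.

### 4.2 The Effect of One Level

The function $G$ is convex with slopes in $[1,K]$, so its inverse $H$ is concave with slopes in $[1/K,1]$. Let $\bar V$ be the least $V$ such that $KH(V)=V+\ell$. This is the value of $\alpha v^*(s)/\lambda(s)$ at which the deepest discount becomes optimal. Put $\bar y=\bar V+\ell$ and
$$\psi(V)=\bar y\exp\left(\int_{\bar V}^{V}\frac{dw}{KH(w)}\right)\quad(V>m),\qquad \chi=\psi^{-1}. \tag{3}$$

**Lemma 1.** *We have $m<\bar V<\infty$. The function $\psi$ is an increasing, concave, $C^1$ bijection from $(m,\infty)$ to $(0,\infty)$. It satisfies $\psi(V)\le V+\ell$, with equality exactly when $V\ge\bar V$. The function $\chi$ is 1-Lipschitz, and $\chi(y)-y+\ell$ is non-negative and non-increasing. Moreover, $\chi'$ is locally Lipschitz, and*
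$$y\chi'(y)=KH(\chi(y)),\qquad 0\le y^2\chi''(y)\le K\bar y\quad\text{almost everywhere}.$$

**Remark:** One can read $\chi(y)$ as the normalized optimal profit on a very long level whose end has present value $y$ under the deepest discount. Using that discount throughout earns $y-\ell$.

**Lemma 2.** *There is a constant $C$ with the following property. Let $i<n$, $N=N_{i+1}$, and $x=\alpha/\lambda_i\le\mu/2$. Let $y(s)=\mathbb E_s(1+x/K)^{-T}$, where $T$ is the number of sales until the score first equals $N$. If a policy $d$ has $xv^d(N)\le A$ for some $A>0$, then*
$$xv^d(s)\le\chi\big((A+\ell)y(s)\big)+Cx\qquad(0\le s\le N).$$

For lower bounds we use the *upward market*, in which a rating is $1$ with probability $\mu$ and $0$ otherwise. We mark its profits with a hat.

**Lemma 3.** *For every ladder, every $\alpha$, and every policy $d$,*
$$|v^d(0)-\hat v^d(0)|\le p_-(KR+1)/\mu^2.$$

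A *family* of ladders has fixed rates and level lengths $N_{i+1}-N_i=\lceil\sigma_i\lambda_i/\alpha\rceil$, with fixed $\sigma_i>0$.

**Definition 1.** A vector $(A;B_0,\dots,B_k)$ of positive numbers is *attainable with $n$ levels* if, for every $\delta>0$, some family of $n$-level ladders satisfies
$$\liminf_{\alpha\to0}\frac{\alpha\hat v^*(0)}{\lambda_1}\ge A-\delta,\qquad \limsup_{\alpha\to0}\sup_{d\in\mathcal D_j}\frac{\alpha\hat v^d(0)}{\lambda_1}\le B_j+\delta\quad(0\le j\le k). \tag{4}$$

The vector $(m;m,\dots,m)$ is attainable with one level. A family has a fixed range, so the error in Lemma 3 vanishes after multiplication by $\alpha$. Hence, under the original rating distribution, an attainable vector gives
$$\Gamma_n(\mathcal D_j,\varepsilon)\ge A/B_j\qquad\text{for every }\varepsilon>0. \tag{5}$$

**Lemma 4.** *Suppose that $(A;B_0,\dots,B_k)$ is attainable with $n$ levels, and let $c>0$. Then*
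$$A'=\chi(cA),\qquad B_j'=\max\{m,\;cB_j-\ell,\;\chi(cB_{j-1})\}$$
*is attainable with $n+1$ levels. The last term is omitted for $j=0$.*

**Remark:** The three terms describe the restricted seller's options on a new bottom level. The seller can ignore the next star, use the deepest discount throughout, or spend one exception.

### 4.3 The Worst-Case Ratio

Define
$$\rho_1=1,\qquad \rho_{n+1}=\frac{\chi\big((m+\ell)\rho_n\big)}{m}. \tag{6}$$

**Theorem 2.** *Let $\mathcal O\subseteq\mathcal D\subseteq\mathcal D_0$ and fix $n$. Then $\Gamma_n(\mathcal D,\varepsilon)\ge\rho_n$ for every $\varepsilon>0$, and*
$$\Gamma_n(\mathcal D,\varepsilon)=\rho_n+O(\varepsilon)\qquad(\varepsilon\to0).$$
*The implied constant may depend on $n$.*

**Corollary 1.** *If $\bar a>u$, there is $C>0$ such that $\rho_n=1+C\Lambda^n$ for all large $n$. If $\bar a=u$, then $\rho_n$ increases to $\bar V/m$.*

**Remark:** For a patient seller, monotone policies, label-based policies, and introductory offers have the same worst case. The result also bears on learning. The experiments in [10] keep a table over about $10^6$ scores, although demand depends only on 13 labels. Any learner that outputs one discount per label is subject to the lower bound $\rho_n$, however much data it has.

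**Theorem 3.** *Suppose that $p_-=0$. For every $n$-level ladder and every $\alpha>0$,*
$$\Gamma(\mathcal O)\le1+\Lambda+\dots+\Lambda^{n-1}.$$
*For each $\Lambda\ge1$ and each $n$, the supremum of $\Gamma(\mathcal D_0)$ over markets with these two parameters equals this bound. If $\bar a=u$, then also $\Gamma(\mathcal O)\le\bar V/m$.*

**Remark:** Suppose that there are no negative ratings and discounts stop at cost. By Theorems 2 and 3 and Corollary 1, the exact price of monotonicity over all ladders and discounting rates is then $\bar V/m$.

## 5 MORE PRICE CHANGES AND BOUNDED DEMAND

We now let the seller break monotonicity on $k$ levels. This leaves a gap, which the lower levels can amplify.

**Lemma 5.** *For every $k\ge0$ and $A\in(m,\bar V)$, there is $B\in[m,A)$ such that $(A;B,\dots,B)$ is attainable with $k+2$ levels.*

**Theorem 4.** *Suppose that $\bar a>u$. For every $k\ge0$ there is $C_k>0$ such that, for all $n\ge k+2$ and $\varepsilon>0$,*
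$$\Gamma_n(\mathcal D_k,\varepsilon)\ge1+C_k(1+\ell/\bar V)^n.$$

The ladders above have large jumps in demand. The next theorem limits the range instead of the number of levels.

**Theorem 5.** *Suppose that $u\in\mathcal A$ and $\bar a>u$, and put $\theta=g(u)/K$. Every ladder of range $R$ satisfies, for every $\alpha>0$,*
$$\Gamma(\mathcal O)\le\frac{p_+uK}{\mu m(1-\theta)}\,R^{1-\theta}.$$
*Suppose in addition that $1/g$ is the restriction of a convex function on $[0,\bar a]$. Then for every $k\ge0$ there is $C_k'>0$ with the following property. For every $R\ge1$, there are markets of range $R$, with $\alpha/\lambda_1$ arbitrarily small, in which*
$$\Gamma(\mathcal D_k)\ge C_k'R^{1-\theta}.$$

**Remark:** The convexity condition holds for every concave $g$ and for $(1+a)^\beta$ with $\beta>0$. The upper bound is achieved by selling at cost up to a suitable star. In the lower bound, demand is linear in the score except on the top $k+2$ levels. The constant-factor loss on those levels grows to order $R^{1-\theta}$ at score 0.

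## 6 WORKED EXAMPLES

**Two prices.** Let $\mathcal A=\{0,\bar a\}$. Then $m=u$ and $G(z)=\max\{m+z,Kz-\ell\}$. The branches meet at $\bar z=(m+\ell)/(K-1)$, so $\bar y=K\bar z$. Equation (3) gives $\chi(y)=m+\bar z(y/\bar y)^K$ for $y\le\bar y$. Hence
$$\rho_{n+1}=\begin{cases}1+\Lambda(K-1)^{K-1}(\rho_n/K)^K,&\rho_n\le K/(K-1),\\[2pt] 1+\Lambda(\rho_n-1),&\text{otherwise.}\end{cases} \tag{7}$$
The product of Section 1 has $K=2$ and $\Lambda=3$, which gives the following rounded values.

| Levels $n$ | 2 | 3 | 4 | 5 | 13 |
|---|---|---|---|---|---|
| $\rho_n$ | 1.75 | 3.30 | 7.89 | 21.67 | 135,629 |

**Linear response.** Take $u=0.4$ and $g(a)=1+a$, as in one of the settings of [10], and let $\mathcal A=[0,\bar a]$. Then $m=0.4$.

| Deepest discount | Behavior of $\rho_n$ | Order in Theorem 5 |
|---|---|---|
| 40% (at cost) | increases to 4.9 | not applicable |
| 50% | $\Theta((11/8)^n)$ | $R^{1/15}$ |
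| 100% | $\Theta(4^n)$ | $R^{3/10}$ |

**Lessons learned:** The growth of the worst case depends on how far below cost the seller may go. These figures are suprema over ladders, and they do not estimate the loss on the eBay data.

## 7 PROOFS OF LEMMAS AND THEOREMS

We use two elementary facts.

*The rating walk.* The sequence of scores after successive sales does not depend on the policy. From $s$, it reaches $s-j\ge0$ with probability $(p_-/p_+)^j$. Each visit to a score is the last one with probability $\mu$. The expected number of visits to $s-j$ is therefore $(p_-/p_+)^j/\mu$. Starting from $s$, it follows that:

- (W1) the expected number of sales needed to reach $s+1$ is at most $1/\mu$;
- (W2) the expected number of sales ever made at scores below $s$ is at most $p_-/\mu^2$;
- (W3) with probability at least $\mu/p_+$, the score never falls below $s$.

For (W1), subtract the expected number of visits to $[0,s]$ starting from $s+1$ from the same quantity starting from $s$.

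*Comparison.* Suppose that $\alpha f(s)\ge\lambda(s)G(Df(s))$ for $s<N$ and that $f(N)\ge v^d(N)$. Then $f\ge v^d$ on $[0,N]$. Indeed, (2) gives $\alpha(v^d-f)\le\lambda\, g(d)\,D(v^d-f)$ below $N$. This is impossible at a positive maximum of $v^d-f$ on $[0,N]$.

**Proof of Theorem 1.** Using $a^*$ forever gives $\alpha v^*(s)\ge m\lambda(s)$. Since $H(m)=0$, we have
$$z_s:=Dv^*(s)=H\big(\alpha v^*(s)/\lambda(s)\big)\ge0.$$
Thus $v^*$ is non-decreasing, and so is $z_s$ within a level. Suppose that $a$ is a maximizer in $G(z)$ and $a'$ is a maximizer in $G(z')$, with $z'>z$. Adding the two optimality inequalities gives $(g(a')-g(a))(z'-z)\ge0$. Hence $a'\ge a$. □

**Proof of Lemma 1.** The choice $a=\bar a$ gives $G(z)\ge Kz-\ell$. Put $w=z-(\bar a-u)$. If $w\ge K/c_0$, then
$$g(a)(u-a+z)\le Kw-(\bar a-a)(c_0w-K)\le Kw=Kz-\ell.$$
Therefore $V+\ell-KH(V)$ is non-negative and vanishes for large $V$. It is non-increasing because $H$ has slopes at least $1/K$, and it is positive at $m$. So $m<\bar V<\infty$, and the comparison of $\psi(V)$ with $V+\ell$ follows from (3).

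Since $0<H(w)\le w-m$ for $w>m$, the integral in (3) tends to $-\infty$ as $V\downarrow m$. Thus $\psi$ is a $C^1$ bijection with $\psi'=\psi/(KH)>0$. This gives $y\chi'=KH(\chi)$, so $\chi'$ is locally Lipschitz. Differentiating gives, almost everywhere,
$$y^2\chi''=KH(\chi)\,\big(KH'(\chi)-1\big).$$
The right side lies in $[0,K\bar y]$ for $y<\bar y$ and is zero for $y>\bar y$. Hence $\chi$ is convex and $\psi$ is concave. Finally, $\chi(y)=y-\ell$ for $y\ge\bar y$, so $0<\chi'\le1$. The remaining claims follow. □

**Proof of Lemma 2.** Conditioning on the first rating gives $Dy(s)=(x/K)y(s)$ for $s<N$. By the Markov property and (W1),
$$1-x/\mu\le y(s)/y(s+1)\le1.$$
Put $Y(s)=(A+\ell)y(s)$. If $s'$ is a possible successor of $s<N$, then $Y(s')\ge Y(s)/2$ and $|Y(s')-Y(s)|\le2xY(s)/\mu$. Taylor's formula and Lemma 1 give
$$D(\chi\circ Y)(s)\le\chi'(Y(s))\frac xK Y(s)+C_1x^2=xH\big(\chi(Y(s))\big)+C_1x^2,$$
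where $C_1=8K\bar y/\mu^2$.

Let $U=\chi\circ Y+KC_1x$ and $f=U/x$. Since $G$ is increasing and $K$-Lipschitz, $G(Df(s))\le U(s)$. Since $U>0$ and $\lambda(s)\le\lambda_i$, we obtain
$$\alpha f(s)=\lambda_iU(s)\ge\lambda(s)G(Df(s))\qquad(s<N).$$
Also $U(N)\ge\chi(A+\ell)\ge A$. Comparison proves the claim with $C=KC_1$. □

**Proof of Lemma 3.** Write $v=v^d$ and $\Delta(s)=v(s+1)-v(s)$, with $\Delta(-1)=0$. By (1), $\alpha|v|\le K\lambda_n$. By (2), $|Dv|\le KR+1$. Since $Dv(s)=p_+\Delta(s)-p_-\Delta(s-1)$, we get $\sup|\Delta|\le(KR+1)/\mu$.

Put $e(s)=(p_-/\mu)\Delta(s-1)$ and $f=v+e$. Then $\mu(f(s+1)-f(s))=Dv(s)$, so
$$\alpha f(s)=\lambda(s)g(d(s))\Big(u-d(s)+\mu\big(f(s+1)-f(s)\big)\Big)+\alpha e(s).$$
This is the equation for policy $d$ in the upward market with an additional profit rate $\alpha e(s)$. Its bounded solution is unique, so $|f-\hat v^d|\le\sup|e|$. Finally, $f(0)=v(0)$. □

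**Proof of Lemma 4.** The new vector depends continuously on the old one. It therefore suffices to start from any positive vector and family satisfying (4) with $\delta=0$, and to achieve the new vector within a given $\delta>0$.

Let $\tau$ be large and put $J=ce^\tau$, so that $J\ge1$ and $JA>\bar V$. Add a bottom level with rate $\lambda_1/J$ and length $N=\lceil K\tau/h\rceil$, where
$$x=\alpha J/\lambda_1,\qquad h=x/\mu.$$
This defines a family. Scores never fall in the upward market, so the profits from $N$ on are those of the old ladder. Below, $o(1)$ refers to $\alpha\to0$ with $\tau$ fixed, and is uniform over policies. Note that $(1+h/K)^{-N}\to e^{-\tau}$.

*The optimal profit.* Put $V=x\hat v^*$. Then $V(N)\ge JA-o(1)$, and (2) gives
$$V(s+1)=V(s)+hH(V(s))\qquad(s<N).$$
For small $\alpha$ we have $V(N)>\bar V$. This forces $V(s)>m$ for all $s<N$, since $V(s)\le m$ implies $V(s+1)\le m$. By concavity of $\psi$,
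$$\psi(V(s+1))\le\psi(V(s))+h\psi'(V(s))H(V(s))=(1+h/K)\psi(V(s)).$$
Since $\psi(V(N))\ge V(N)$, we obtain $\psi(V(0))\ge cA-o(1)$. Thus $V(0)\ge\chi(cA)-o(1)$.

*Restricted policies.* Let $d\in\mathcal D_j$, and now put $V=x\hat v^d$. If $d$ fails to be non-increasing on the new level, then $j\ge1$ and its upper part lies in $\mathcal D_{j-1}$. Lemma 2, applied in the upward market with $y(0)=(1+h/K)^{-N}$, gives
$$V(0)\le\chi(cB_{j-1}+\ell e^{-\tau})+o(1). \tag{8}$$

Suppose instead that $d$ is non-increasing on the new level. Put
$$Q_s=\prod_{t<s}\big(1+h/g(d(t))\big)^{-1}.$$
Iterating (2) gives
$$V(0)=\sum_{s<N}(Q_s-Q_{s+1})\pi(d(s))+Q_NV(N),\qquad V(N)\le JB_j+o(1).$$
Choose $\gamma>0$, independently of $\tau$, so that $g(a)>K/(1+\gamma)$ implies $\pi(a)\le-\ell+\delta/2$. Let $M=\lfloor N/2\rfloor$.

If $g(d(M))\le K/(1+\gamma)$, the same inequality holds on the rest of the level. Then $Q_N\le e^{-\tau-\gamma\tau/2}+o(1)$, and
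$$V(0)\le m+cB_je^{-\gamma\tau/2}+o(1). \tag{9}$$
Otherwise $\pi(d(s))\le-\ell+\delta/2$ for all $s\le M$. Since $Q_M\le e^{-\tau/2}+o(1)$ and $Q_N\le e^{-\tau}+o(1)$, we have
$$V(0)\le-\ell+\delta/2+(m+\ell)e^{-\tau/2}+cB_j+o(1). \tag{10}$$
For large $\tau$, each of the bounds (8)–(10) is at most $B_j'+\delta+o(1)$. □

**Proof of Theorem 2.** *Lower bound.* Start from $(m;m)$ and apply Lemma 4 repeatedly with $k=0$ and $c=\Lambda$. Since $\Lambda m-\ell=m$, the vector $(m\rho_n;m)$ is attainable with $n$ levels. Now apply (5).

*Upper bound.* Fix a ladder and $\alpha\le\varepsilon\lambda_1$, with $\varepsilon$ small. No constant below depends on the ladder. Let $w_j$ be the profit function of the offer that uses $\bar a$ below $N_j$, and put
$$P_i=\max_{j\ge i}w_j(N_i).$$
We prove by downward induction that
$$v^*(N_i)\le\big(\rho_{n-i+1}+O(\varepsilon)\big)P_i. \tag{11}$$

The offer with threshold $N_i$ earns at rate at least $m\lambda_i$ from $N_i$ on, and at rate at least $-\ell\lambda_i$ below $N_i$. By (W2), the expected time spent below $N_i$ when starting there is at most $p_-/(\mu^2\lambda_1)$. Hence
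$$\alpha P_i/\lambda_i\ge m_\varepsilon:=m-(m+\ell)\varepsilon p_-/\mu^2>0. \tag{12}$$
Since $v^*\le m\lambda_n/\alpha$, this proves (11) for $i=n$.

Let $i<n$, and take $x,N,y$ as in Lemma 2. Assume that $v^*(N)\le rP_{i+1}$, with $1\le r=\rho_{n-i}+O(\varepsilon)$. Let $\eta$ be the expected discount factor for the passage from $N_i$ to $N$ under $\bar a$. We claim that
$$\eta\ge(1-2\varepsilon p_-/\mu^2)\,y(N_i). \tag{13}$$

To see this, factor $\eta=\prod_s\eta_s$ and $y(N_i)=\prod_s\eta_s'$ over the passages from $s$ to $s+1$, for $N_i\le s<N$. Condition on the ratings. A sale at score $t$ contributes the factor $(1+\alpha/(K\lambda(t)))^{-1}$ to $\eta_s$, and the factor $(1+x/K)^{-1}$ to $\eta_s'$. These factors agree unless $t<N_i$, in which case the first is smaller by at most $\varepsilon$. Thus
$$0\le\eta_s'-\eta_s\le\varepsilon Z_s,$$
where $Z_s$ is the expected number of sales below $N_i$ during that passage. By (W1), $\eta_s'\ge1/2$. By (W2), $\sum_sZ_s\le p_-/\mu^2$. Multiplying the ratios $\eta_s/\eta_s'$ proves (13).

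An offer with $j>i$ loses at rate at most $\ell\lambda_i$ before reaching $N$. Therefore
$$xw_j(N_i)+\ell\ge\eta\,(xw_j(N)+\ell).$$
Put $W=xP_i$. Maximizing over $j>i$ and using (13), $r\ge1$, and $\ell\ge0$, we obtain
$$(xv^*(N)+\ell)\,y(N_i)\le r(xP_{i+1}+\ell)\,y(N_i)\le r'(W+\ell),$$
where $r'=r/(1-2\varepsilon p_-/\mu^2)$. Lemma 2 and (12) now give
$$\frac{v^*(N_i)}{P_i}\le\frac{\chi(r'(W+\ell))}{W}+O(\varepsilon).$$
Writing $Y=r'(W+\ell)$, we have
$$\frac{\chi(Y)}W=r'+\frac{(\chi(Y)-Y+\ell)+(r'-1)\ell}{W}.$$
By Lemma 1, this is non-increasing in $W>0$. We may therefore replace $W$ by $m_\varepsilon$. Since $\chi$ is Lipschitz, the resulting bound is $\chi((m+\ell)\rho_{n-i})/m+O(\varepsilon)$. This proves (11), and the case $i=1$ is the theorem. □

**Proof of Corollary 1.** Since $\chi>m$, we have $\rho_2>1$. By Lemma 1,
$$\rho_{n+1}-1\ge\Lambda(\rho_n-1),$$
with equality once $(m+\ell)\rho_n\ge\bar y$. This proves the claim for $\ell>0$. If $\ell=0$, then $y<\chi(y)<\bar V$ for $0<y<\bar V$. The iterates $m\rho_n$ therefore increase to $\bar V$. □

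**Proof of Theorem 3.** Use $w_j$ and $P_i$ from the proof of Theorem 2. Since scores never fall, $P_i\ge m\lambda_i/\alpha$ and $v^*(N_n)=P_n$. We show that, for $r\ge1$,
$$v^*(N_{i+1})\le rP_{i+1}\quad\Longrightarrow\quad v^*(N_i)\le\frac{G(r(m+\ell)/K)}{m}\,P_i. \tag{14}$$

Let $w=w_j$ attain $P_{i+1}$, and put $x=\alpha/\lambda_i$ and $h=x/\mu$. On level $i$, write $z_s=Dv^*(s)$ and $z_s'=Dw(s)$. The proof of Theorem 1 gives $z_s\ge0$. By (2),
$$xv^*(s)=G(z_s),\qquad xw(s)=Kz_s'-\ell.$$
At the last score $s$ of the level,
$$(K+h)z_s-\ell\le xv^*(s+1)\le rxw(s+1)=r\big((K+h)z_s'-\ell\big).$$
Hence $z_s\le rz_s'$ there. For earlier scores of the level,
$$hz_s=G(z_{s+1})-G(z_s)\le K(z_{s+1}-z_s),\qquad hz_s'=K(z_{s+1}'-z_s').$$
So the inequality $z_s\le rz_s'$ propagates down to $N_i$. With $W=xP_i\ge m$, it follows that
$$\frac{v^*(N_i)}{P_i}\le\frac{G(r(W+\ell)/K)}W=\max_{a\in\mathcal A}g(a)\left(\frac rK+\frac{u-a+r(\bar a-u)}W\right).$$
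The numerator $u-a+r(\bar a-u)$ is non-negative, so we may replace $W$ by $m$. This proves (14).

For $z\ge0$ we have $G(z)\le m+Kz$, so the factor in (14) is at most $1+\Lambda r$. Induction gives the geometric sum. If $\ell=0$, the factor equals $r$ at $r=\bar V/m>1$, which gives the last claim.

For sharpness, fix $\Lambda\ge1$. Take $\mathcal A=\{0,\frac12\}$, $g(\frac12)=K$, and $u=K/(2(K+\Lambda-1))$. Then $1+\ell/m=\Lambda$. As $K\downarrow1$, recursion (7) converges to $\rho_{n+1}=1+\Lambda\rho_n$. The lower bound of Theorem 2 completes the proof. □

**Proof of Lemma 5.** Start from $(m;m,\dots,m)$ and apply Lemma 4 a total of $k+1$ times. If the current first entry is $A_0$, choose $c=\psi(A)/A_0$, so that the next first entry is $A$.

We claim that after $t$ steps no $B_j$ exceeds the first entry, and that $B_j$ is strictly smaller for $j<t$. This holds for $t=0$. In the next step, we have $m<A$ and
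$$cB_j-\ell\le\psi(A)-\ell<A,$$
because $A<\bar V$. Also $\chi(cB_{j-1})\le A$, with strict inequality if $j-1<t$. This proves the claim. After $k+1$ steps, take $B=\max_jB_j$. □

**Proof of Theorem 4.** Suppose that $(A;B,\dots,B)$ is attainable, with $A>B$. Apply Lemma 4 with $c=\bar y/B$. Every new entry $B_j'$ equals $\bar V$, and $A'=\bar yA/B-\ell$. Hence
$$\frac{A'}{\bar V}-1=\left(1+\frac\ell{\bar V}\right)\left(\frac AB-1\right).$$
Start from Lemma 5, iterate, and apply (5). □

**Proof of Theorem 5.** *Upper bound.* Let $\tau_i$ be the time to reach $N_i$ under the constant discount $\bar a$. Put $y_i=\mathbb Ee^{-\alpha\tau_i}$ and $y_{n+1}=0$.

Couple all policies through the same ratings and the same unit exponential variables. Every sale then occurs earliest under $\bar a$, and no sale earns more than $u$. Under $\bar a$, the sales rate before $\tau_{i+1}$ is at most $K\lambda_i$. Therefore
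$$\alpha v^*(0)\le uK\sum_{i=1}^n\lambda_i(y_i-y_{i+1}).$$
Let $Z=\max_i\lambda_iy_i^{1/\theta}$, so that $Z\ge\lambda_1$. For $y\in(y_{i+1},y_i]$, we have $\lambda_i\le Z\min\{R,y^{-1/\theta}\}$. It follows that
$$\alpha v^*(0)\le uKZ\int_0^1\min\{R,y^{-1/\theta}\}\,dy\le\frac{uKZ}{1-\theta}R^{1-\theta}.$$

Now consider the offer that sells at cost below $N_i$. It reaches $N_i$ at time $\tau_i/\theta$, and Jensen's inequality gives $\mathbb Ee^{-\alpha\tau_i/\theta}\ge y_i^{1/\theta}$. Its profit rate is never negative. By (W3), its profit is at least $(\mu/p_+)m\lambda_iy_i^{1/\theta}/\alpha$. Choosing the index that attains $Z$ proves the upper bound.

*Lower bound.* We fix $R$ and let $\alpha\to0$. By Lemma 3, it suffices to work in the upward market.

Write $\kappa=g(u)$. The convex extension of $1/g$ has a subgradient at the interior point $u$. This subgradient is negative, because $1/K<1/\kappa$. Writing it as $-1/V$, we have
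$$V\ge g(a)(u-a+V/\kappa)\qquad(a\in\mathcal A),$$
with equality at $a=u$. Thus $G(V/\kappa)=V$. Let $V^\circ$ be the largest solution of this equation. It exists because $G(z)\ge Kz-\ell$ and $K>\kappa$. Since $V^\circ>0$, we have $V^\circ>G(0)=m$.

By Lemma 5, there are numbers $m<B<A<V^\circ$ and a family such that, for all small $\alpha$,
$$\alpha\hat v^*(0)/\lambda_1\ge A,\qquad \sup_{d\in\mathcal D_k}\alpha\hat v^d(0)/\lambda_1\le B.$$
Multiplying all rates of the family by a constant amounts to rescaling $\alpha$, so it preserves these bounds. Let $R_0$ be the range of this family, and put $J=V^\circ/B>1$ and $R'=R/(JR_0)$. We may assume that $R'$ exceeds any fixed constant, since $\Gamma\ge1$ covers bounded $R$.

Define $r(s)=1+\alpha s/(\mu\kappa)$. Let $\alpha\to0$ along values for which $r(N)=R'$ at an integer $N$. Give each score $s<N$ its own level, with rate $r(s)$. From $N$ on, use the family above, scaled to have first rate $JR'$. The resulting ladder has range $R$, and
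$$\alpha\hat v^*(N)\ge JA\,r(N),\qquad \alpha\hat v^d(N)\le V^\circ r(N)\quad(d\in\mathcal D_k).$$

The function $f=V^\circ r/\alpha$ has $Df=V^\circ/\kappa$, so $\alpha f=rG(Df)$ below $N$. Comparison gives
$$\alpha\hat v^d(0)\le V^\circ\qquad(d\in\mathcal D_k). \tag{15}$$

It remains to bound the optimal profit from below. For $b\in\mathcal A$ with $b>u$, put
$$V_b=\frac{b-u}{1/\kappa-1/g(b)}>0.$$
The function $V_br/\alpha$ solves the first equation in (2) below $N$ for the constant discount $b$. Let $F(s)=\alpha\hat v^*(s)/r(s)$. Using $b$ from $s$ to $s'\le N$ and acting optimally afterward gives
$$F(s)-V_b\ge\big(F(s')-V_b\big)\,\frac{r(s')}{r(s)}\prod_{t=s}^{s'-1}\left(1+\frac{\kappa}{g(b)}\cdot\frac{r(t+1)-r(t)}{r(t)}\right)^{-1}. \tag{16}$$
As $\alpha\to0$, taking logarithms turns the product into a Riemann sum. The multiplier of $F(s')-V_b$ is therefore
$$(1+o(1))\big(r(s')/r(s)\big)^{1-\kappa/g(b)}.$$

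We have $G(z)\ge\kappa z$ for all $z$, and $JA>V^\circ$. By maximality of $V^\circ$, it follows that $G(JA/\kappa)>JA$. Let $b$ be a maximizer in $G(JA/\kappa)$. Since $u$ is a maximizer in $G(V^\circ/\kappa)$, the argument in the proof of Theorem 1 gives $b\ge u$. The strict inequality excludes $b=u$, and it then rearranges to $JA>V_b$.

Choose $R_1>1$, independently of $R$, such that
$$V_b+(JA-V_b)R_1^{1-\kappa/g(b)}\ge V_{\bar a}+1.$$
Let $s_1$ be the first score with $r(s_1)\ge R'/R_1$. Applying (16) with $b$ on $[s_1,N]$ gives $F(s_1)\ge V_{\bar a}+1-o(1)$. Applying it with $\bar a$ on $[0,s_1]$ then gives
$$\alpha\hat v^*(0)=F(0)\ge\left(\frac{R}{JR_0R_1}\right)^{1-\theta}-o(1).$$
Together with (15), this proves the lower bound. □

## 8 CONCLUSION

For separable Poisson demand and independent three-level ratings with positive mean, we found the exact worst-case loss of monotone and label-based discounts for a patient seller. The loss is bounded in the number of stars when discounts stop at cost, and exponential when they go below cost. In the latter case, if the at-cost price is available and $1/g$ is convex, one price change achieves the best order in the demand range that any fixed number of changes can achieve.

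Two questions remain open. One is the exact ratio when the number of stars and the range are bounded together. The other is the loss when discounts also influence ratings.

## REFERENCES

[1] Shipra Agrawal and Wei Tang. 2024. Dynamic pricing and learning with long-term reference effects. arXiv:2402.12562.

[2] Jason Hartline, Vahab Mirrokni, and Mukund Sundararajan. 2008. Optimal marketing strategies over social networks. In *Proceedings of WWW'08*.

[3] Chamsi Hssaine, Yichun Hu, and Ciara Pike-Burke. 2025. On the limited cost of consistency in points-based rewards programs. arXiv:2506.03911.

[4] Yaonan Jin and Yingkai Li. 2026. Coarse price discrimination. arXiv:2611.29933.

[5] Shlomo Kalish. 1983. Monopolist pricing with dynamic demand and production cost. *Marketing Science* 2, 2.

[6] Xavier Lambin and Emil Palikot. 2026. Fighting discrimination with reputation: The case of online platforms. arXiv:2607.05627.

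[7] Martin L. Puterman. 1994. *Markov Decision Processes: Discrete Stochastic Dynamic Programming*. Wiley.

[8] Carl Shapiro. 1983. Premiums for high quality products as returns to reputations. *Quarterly Journal of Economics* 98, 4.

[9] Hong Xie, Yongkun Li, and John C. S. Lui. 2019. Optimizing discount and reputation trade-offs in E-commerce systems: Characterization and online learning. In *Proceedings of AAAI'19*.

[10] Hong Xie, Yongkun Li, and John C. S. Lui. 2020. A reinforcement learning approach to optimize discount and reputation tradeoffs in E-commerce systems. *ACM Transactions on Internet Technology* 20, 4, Article 37.

[11] Hong Xie, Richard T. B. Ma, and John C. S. Lui. 2018. Enhancing reputation via price discounts in E-commerce systems: A data-driven approach. *ACM Transactions on Knowledge Discovery from Data*, Article 26.

[12] Zemin Zhong. 2022. Chasing diamonds and crowns: Consumer limited attention and seller response. *Management Science* 68, 6.
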